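# Matrix Completion in Group Testing: Sharp Thresholds for Tests and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing searches for $d$ defective items among $n$ with $t$ pooled tests, which form the rows of a measurement matrix $\mathbf M$. In the matrix completion in group testing (MCGT) problem of Tran and Bui, some entries of $\mathbf M$ are erased, and the decoder receives $s$ sample inputs with their outcomes. Their main theorem is a lower bound on the probability of completing $\mathbf M$ and then solving a group testing instance with it.

We replace that bound by exact thresholds, for Bernoulli matrices, every constant erasure probability, and $d=n^{\theta+o(1)}$ with any $0<\theta<1$. We determine, to the leading constants, the pairs $(t,s)$ for which the optimal success probability tends to one, and show that it tends to zero on the other side of the boundary. Below an explicit number of samples, the samples save no tests to first order. At that number, the required number of tests drops discontinuously. We also find the exact threshold for completing $\mathbf M$, which is strictly larger and is attained in polynomial time in the group testing regime.

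## I. Introduction

In group testing [2], a test on a set of items is positive exactly when the set contains a defective item. The decoder normally knows which items each test contains. Tran and Bui [1] introduced a model in which part of this knowledge has been lost and must be inferred from earlier uses of the same tests.

Formally, $\mathbf M\in\{0,1\}^{t\times n}$ has independent Bernoulli($p$) entries. The missing matrix $\mathbf G$ is obtained by replacing each entry independently by an erasure $\blacksquare$ with probability $q$. The columns of $\mathbf X\in\{0,1\}^{n\times s}$, called samples, are independent uniform vectors of weight $d$. Their outcomes are $\mathbf Y=\mathbf M\odot\mathbf X$, where $\odot$ is the Boolean product. We consider two tasks.

- **Completion.** Recover $\mathbf M$ exactly from $(\mathbf G,\mathbf X,\mathbf Y)$.
- **Identification.** An independent uniform $d$-set $\mathcal D\subseteq[n]$ produces outcomes $\mathbf z=\mathbf M\odot\mathbf 1_{\mathcal D}$. Recover $\mathcal D$ exactly from $(\mathbf G,\mathbf X,\mathbf Y,\mathbf z)$.

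Throughout, $n\to\infty$, the constants $\theta,q\in(0,1)$, $\nu>0$ and $\sigma\ge0$ are fixed, and
$$d=n^{\theta+o(1)},\qquad p=\frac{\nu}{d},\qquad s=(\sigma+o(1))\frac nd\ln n. \tag{1}$$
The decoder knows the parameters. The samples are distinct with probability tending to one, so requiring them to be distinct changes nothing below.

### A. Motivation

In the applications proposed in [1], such as inferring synapses from neural recordings, samples are observed rather than chosen. One therefore wants to know how many are needed, how many tests they can replace, and whether $\mathbf M$ has to be completed at all. Answering these questions requires converse bounds that hold for every decoder.

### B. Related work

*1) Matrix completion in group testing.* Tran and Bui reduce completion to one group testing problem per row and bound its success probability from below [1, Proposition 1]. Their main result [1, Theorem 6] bounds the probability of identification from below by an expression $1-(1-\Theta_{\min}^t\bar\Theta)^{\hat r}$. Here $\Theta_{\min}$ is a worst-case guarantee for one row, $\bar\Theta$ is a guarantee for decoding with $\mathbf M$ known, and $\hat r$ counts sampling rounds. This bound passes through exact completion and has no matching converse. Our $s$ is the total number of samples over all rounds. We know of no earlier thresholds for this model.

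*2) Group testing.* See [3] for a survey and [4] for COMP and related decoders. For a known Bernoulli matrix, the optimal number of tests is due to Scarlett and Cevher [5] and Aldridge [6]. Optimal designs were found in [7].

Without samples, the erased ones act as reverse Z-channel noise. For that channel, Scarlett and Johnson [8] proved bounds that match when $\theta$ is large enough. Chen and Scarlett [9] found exact thresholds for symmetric noise. Other kinds of uncertainty in the matrix are studied in [10], [11].

All-or-nothing transitions in group testing were proved in [12]–[14]. We use the idea of Niles-Weed and Zadik [13] that the "all" half of such a transition implies the "nothing" half.

*3) Matrix completion and Boolean matrix factorization.* Classical completion [15] relies on low rank, which $\mathbf M$ does not have. In Boolean factorization [16], neither factor is given. Neither theory yields the thresholds studied here.

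### C. Notation

| Notation | Definition |
|---|---|
| $\mathcal M_i$, $\mathcal X_l$ | Supports of row $i$ of $\mathbf M$ and column $l$ of $\mathbf X$ |
| $\mathcal V_i$, $\mathcal H_i$ | The visible (unerased) and hidden (erased) ones in $\mathcal M_i$ |
| $s_j$ | Number of samples containing item $j$ |
| $\mu$, $\lambda$ | $\nu(1-q)$ and $\nu q$ |
| $\rho$, $r$ | $1-e^{-\lambda}$ and $1-e^{-\nu}$ |
| $h$, $g$ | Binary entropy in nats, and $g(x)=e^xh(e^{-x})$ |
| $I$ | $e^{-\mu}h(e^{-\lambda})=e^{-\nu}g(\lambda)$ |
| w.h.p., w.o.p. | With probability $1-o(1)$, respectively $1-n^{-\omega(1)}$ |

All $o(\cdot)$ terms are uniform over rows and items. We have $g(0)=0$ and $g'(x)=\sum_{k\ge1}e^{-(k-1)x}/k$. Hence $g$ is increasing and concave, and $g(x)>x$ for $x>0$.

Put $\phi_x(\zeta)=1-\zeta+\zeta\ln(\zeta/x)$ and $\phi=\phi_1$. For $\alpha,\beta>0$ and $0<x<1$, let
$$\Phi(\alpha,\beta,x)=\sup_{x\le\zeta<1}\min\left\{\frac{\alpha}{\phi(\zeta)},\frac{\beta}{\phi_x(\zeta)}\right\}.$$
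The thresholds are expressed through
$$\sigma_0=\frac{\theta\lambda}{I},\qquad c_0=\max\left\{\frac{1-\theta}{h(e^{-\nu})-I},\ \frac{e^\mu}{\mu}\Phi(\theta,1,\rho)\right\}, \tag{2}$$
$$c_\infty=\max\left\{\frac{1-\theta}{h(e^{-\nu})},\ \frac{\theta e^\nu}{\nu}\right\},\qquad c_1(\sigma)=\max\left\{c_\infty,\ \frac{(\theta-\sigma)e^\nu}{\mu}\right\}. \tag{3}$$
Since $g(\lambda)>\lambda$, we have $\sigma_0<\theta e^\nu$. The constant $c_\infty$ is the threshold for a known matrix [5], [6]. For $\mu=1$, the second term of $c_0$ agrees with the converse expression in [8].

### D. Contributions

1. **The exact trade-off between tests and samples (Theorem 3, the main result).** Identification has a sharp threshold at $t=c_0d\ln n$ when $\sigma<\sigma_0$, and at $t=c_1(\sigma)d\ln n$ when $\sigma>\sigma_0$.
2. **The exact completion threshold (Theorem 2).** We determine it for every polynomial number of rows. For $t=\Theta(d\ln n)$ it is $\sigma=e^\nu$, and it is attained in polynomial time.
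3. **Completion is unnecessary (Corollary 1).** The known-matrix threshold $c_\infty$ is reached with less than a $\theta$ fraction of the samples that completion needs. No argument that passes through exact completion can therefore give the correct trade-off.

The main difficulty is the converse for $\sigma<\sigma_0$. An all-or-nothing theorem describes a typical row, whereas exact identification is decided by events of polynomially small probability. Lemma 5 bridges this gap.

## II. Information gain from the samples

This section shows that the samples reveal almost all of a row when $\sigma>\sigma_0$, and almost none of its hidden part when $\sigma<\sigma_0$. The standard estimates (F1)–(F5) used in the proofs are collected in Appendix A.

**Definition 1 (Isolating sample).** Sample $l$ *isolates* entry $(i,j)$ if $j\in\mathcal X_l$ and $\mathcal X_l\cap\mathcal M_i\subseteq\{j\}$. Let $N_{ij}$ be the number of such samples.

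Let $\omega_i=(\mathbf G(i,:),\mathbf Y(i,:))$ be the data on row $i$. We drop the index when one row is considered. For $A\subseteq[n]$, put
$$u(A)=\Pr(\mathcal M\cap A=\emptyset\mid\mathbf X,\omega).$$
Let $\mathcal H'$ be a conditionally independent copy of $\mathcal H$ given $(\mathbf X,\omega)$.

**Theorem 1.**

(a) *Let $\sigma>\sigma_0$ and fix $\eta>0$. There is an estimate $\tilde{\mathcal M}_i$, computed from $(\mathbf X,\omega_i)$, such that w.o.p.*
$$\mathcal V_i\cup\{j\in\mathcal H_i:N_{ij}>\eta\ln n\}\subseteq\tilde{\mathcal M}_i\subseteq\mathcal M_i. \tag{4}$$
*If $\sigma>\theta e^\nu$, it can be computed in polynomial time.*

(b) *If $\sigma<\sigma_0$, then*
$$\mathbb E\left|u(\mathcal D)-e^{-\lambda}\mathbf 1\{\mathcal V\cap\mathcal D=\emptyset\}\right|\to0, \tag{5}$$
$$\mathbb E|\mathcal H\cap\mathcal H'|=o(n/d). \tag{6}$$

### A. Two decoding tools

We use the following experiment several times. Fix $a\ge0$ and $b>0$, and let $k=n^{\vartheta+o(1)}$ with $0<\vartheta<1$. An unknown set $A\subseteq\Omega\subseteq[n]$ has size $(1+o(1))k$. There are $N=\Theta(k\ln n)$ i.i.d. pools. Each misses a given $W\subseteq\Omega$ with probability $e^{-b|W|/k}+o(1)$, uniformly for $|W|\le3k$.

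A pool is positive if it meets $A$, or if an independent noise bit of mean $1-e^{-a}+o(1)$ equals one. For $a=0$ there is no noise. A set $A'\subseteq\Omega$ is *$\varepsilon$-plausible* if it has size $(1\pm\varepsilon)k$, meets at most $\varepsilon N$ negative pools, and meets at least $(1-e^{-b}-\varepsilon)N$ pools in total.

**Lemma 1.** *Fix $\gamma>0$ and let $\varepsilon_n\to0$.*

(a) *If $N\,[h(e^{-a-b})-e^{-b}h(e^{-a})]\ge(1+\gamma)k\ln(n/k)$, then w.o.p. every $\varepsilon_n$-plausible $A'$ satisfies $|A'\triangle A|=o(k)$. If $\varepsilon_n\to0$ slowly enough, $A$ itself is $\varepsilon_n$-plausible w.o.p.*

(b) *If $a=0$ and $Nbe^{-b}\ge(1+\gamma)k\ln(n/k)$, then w.o.p. only $o(k)$ items of $\Omega\setminus A$ lie in at most $\varepsilon_n\ln n$ negative pools.*

These are robust forms of the usual partial recovery bounds [3], [5], and are proved in Appendix B. To refine an approximate solution we hold out one block of data at a time, a device used for community detection in [17].

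**Lemma 2.** *Fix $A\subseteq[n]$ and $\delta_n\to0$. Take $O(k\ln n)$ independent records, each including a pool that contains any two given items with probability $O(k^{-2})$. Split them into a bounded number of blocks, and let $\hat A^{(v)}$ depend only on the records outside block $v$. Then w.o.p. the following holds for every item $j$ and every $v$ with $|\hat A^{(v)}\triangle A|\le\delta_nk$: only $o(\ln n)$ pools of block $v$ contain both $j$ and an element of $(\hat A^{(v)}\triangle A)\setminus\{j\}$.*

*Proof.* Given the other blocks, the count is binomial with mean $O(\delta_n\ln n)$. Apply (F3) and a union bound. ∎

Below, blocks have equal size up to rounding. Their number is a constant large enough that the relevant hypothesis of Lemma 1 survives the removal of one block. When we ask for a plausible set and none exists, we take the empty set.

### B. Above the threshold

*Proof of Theorem 1(a).* Condition on row $i$ of $\mathbf M$ and $\mathbf G$. W.o.p. $|\mathcal V_i|\sim\mu n/d$ and $|\mathcal H_i|\sim\lambda n/d$, and a fraction $e^{-\mu}+o(1)$ of the samples in each block miss $\mathcal V_i$.

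The samples that miss $\mathcal V_i$ are independent uniform $d$-subsets of $\Omega=[n]\setminus\mathcal V_i$. They form the experiment above with $A=\mathcal H_i$, $k=\lambda n/d$, $a=0$ and $b=\lambda$. The condition of Lemma 1(a) becomes $\sigma I>\theta\lambda$. That of Lemma 1(b) becomes $\sigma>\theta e^\nu$.

For each block $v$, take a plausible set computed from the other blocks and add $\mathcal V_i$ to it. If $\sigma>\theta e^\nu$, use COMP instead: take all items that lie in no negative sample outside block $v$. In both cases the resulting set $\hat A^{(v)}$ satisfies $|\hat A^{(v)}\triangle\mathcal M_i|=o(k)$ w.o.p.

Let $v(l)$ be the block of sample $l$. Define the score of $j$ as the number of samples $l$ such that
$$y_{il}=1,\qquad j\in\mathcal X_l,\qquad \mathcal X_l\cap\hat A^{(v(l))}\subseteq\{j\}.$$
If each $\hat A^{(v)}$ were $\mathcal M_i$, the score would be $N_{ij}\mathbf 1\{j\in\mathcal M_i\}$. By Lemma 2, the actual score differs from this by $o(\ln n)$. Let $\tilde{\mathcal M}_i$ consist of $\mathcal V_i$ and all items with score above $\frac\eta2\ln n$. Then (4) holds. ∎

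### C. Below the threshold

*Proof of Theorem 1(b).* We adapt the entropy argument of [13]. Extend the samples to an infinite i.i.d. sequence, and let $y_1,y_2,\dots$ be their outcomes in row $i$. Put $L=(n/d)\ln n$ and
$$f_l=H\big(y_l\mid\mathbf G(i,:),\mathcal X_1,\dots,\mathcal X_l,y_1,\dots,y_{l-1}\big).$$
The sequence $f_l$ is nonincreasing, because the samples are exchangeable and conditioning reduces entropy. If $e_1$ is the number of erasures of the row inside $\mathcal X_1$, then $e_1/d\to q$ in probability. Therefore
$$f_1=\mathbb E\big[\mathbf 1\{\mathcal X_1\cap\mathcal V=\emptyset\}\,h((1-p)^{e_1})\big]\to I.$$

The entropy of $\mathcal H$ given $\mathbf G(i,:)$ is $nq\,h(p)=(\sigma_0I+o(1))L$. Fix $\sigma'>\sigma_0$ and put $s'=\lfloor\sigma'L\rfloor$. As in Section II-B, $s'$ samples determine $\mathcal H$ up to $o(n/d)$ errors w.o.p. There are $e^{o(L)}$ such error patterns, so the remaining entropy is $o(L)$. The chain rule now gives
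$$(\sigma_0I-o(1))L\le\sum_{l\le s'}f_l\le sf_1+(s'-s)f_{s+1}.$$
Thus $\liminf f_{s+1}\ge I(\sigma_0-\sigma)/(\sigma'-\sigma)$. Letting $\sigma'\downarrow\sigma_0$ shows that $f_{s+1}\to I$.

The set $\mathcal D$ is distributed as one more sample, so $f_{s+1}=\mathbb E\,h(u(\mathcal D))$. Let $F=\{\mathcal V\cap\mathcal D=\emptyset\}$. Outside $F$ we have $u(\mathcal D)=0$. Also $\Pr(F)\to e^{-\mu}$ and $\mathbb E\,u(\mathcal D)\to e^{-\nu}$. Expand $h$ at $e^{-\lambda}$ and use $h''\le-4$. The linear term has mean $o(1)$, so
$$f_{s+1}\le I+o(1)-2\,\mathbb E\big[(u(\mathcal D)-e^{-\lambda})^2\mathbf 1_F\big].$$
This proves (5), and hence $\mathbb E\,u(\mathcal D)^2\to e^{-\mu-2\lambda}$.

On the other hand, $\mathbb E\,u(\mathcal D)^2$ is the probability that $\mathcal D$ misses $\mathcal V\cup\mathcal H\cup\mathcal H'$. The sizes of these three sets are concentrated w.o.p., so this probability equals
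$$e^{-\mu-2\lambda}\,\mathbb E\exp\big(\min\{\lambda,\,|\mathcal H\cap\mathcal H'|d/n\}\big)+o(1).$$
Hence $|\mathcal H\cap\mathcal H'|d/n\to0$ in probability. This variable is at most $2\lambda$ w.o.p. and at most $d$ always, so (6) follows. ∎

## III. On the number of samples for exact completion

Completion requires both $\sigma\ge\sigma_0$ and that every hidden one be isolated. All rows use the same samples, so we analyze the second requirement conditionally on $\mathbf X$.

**Theorem 2.** *Let $t=n^{\tau+o(1)}$ with $\tau\ge0$. Put $\beta=1-\theta+\tau$ and*
$$\sigma_{\rm mat}=\max\{\sigma_0,\ \Phi(1,\beta,r)\}.$$
*If $\sigma>\sigma_{\rm mat}$, some decoder completes $\mathbf M$ w.h.p. It runs in polynomial time if also $\sigma>\theta e^\nu$, which is automatic when $\tau\ge2\theta-1$. If $\sigma<\sigma_{\rm mat}$, every decoder succeeds with probability $o(1)$.*

**Definition 2 (Regular sample matrix).** Let $\gamma_0=\frac12\min\{\theta,1-\theta\}$ and let $K$ be a sufficiently large integer constant. Call $\mathbf X$ *regular* if every $s_j\le K\ln n$, any two items lie together in at most $K$ samples, and any two samples share at most $dn^{-\gamma_0}$ items.

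The next two lemmas are proved in Appendix C.

**Lemma 3.** *W.h.p. $\mathbf X$ is regular. Fix a regular $\mathbf X$, a set $W$ of at most two items, and a family $\mathcal F$ of samples that each meet $W$. Let $N$ count the members of $\mathcal F$ that miss $\mathcal M_i\setminus W$. For fixed $x\in[0,1]$, with $0^0=1$, we have uniformly*
$$\mathbb E[x^N\mid\mathbf X]=(1+o(1))\,(r+(1-r)x)^{|\mathcal F|}.$$

**Lemma 4.** *Let $\sigma>0$ and $\Lambda=tpq\sum_jr^{s_j}$. There is $\varepsilon>0$ such that w.h.p. $\Lambda\le n^{-\varepsilon}$ if $\sigma>\Phi(1,\beta,r)$, and $\Lambda\ge n^{\varepsilon}$ if $\sigma<\Phi(1,\beta,r)$.*

*Proof of Theorem 2.* Let $\sigma>\sigma_{\rm mat}$. Condition on a regular $\mathbf X$ with $\Lambda\le n^{-\varepsilon}$. By Lemma 3, for $0<x<1$ the expected number of hidden ones with $N_{ij}\le\eta\ln n$ is at most
$$(1+o(1))\,x^{-\eta\ln n}(1+x/r)^{K\ln n}\Lambda.$$
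This tends to zero if first $x$ and then $\eta$ are small enough. Theorem 1(a) and a union bound over rows then give $\tilde{\mathcal M}_i=\mathcal M_i$ for all $i$ w.h.p. Taking $\zeta=r$ and using $\phi(r)\le1-r$ shows that $\Phi(1,\beta,r)\ge\min\{1,\beta\}e^\nu$. This is at least $\theta e^\nu$ when $\tau\ge2\theta-1$.

If $\sigma<\sigma_0$, then (6) gives $\Pr(\mathcal H=\mathcal H')\to0$. The probability of guessing $\mathcal H$ is at most the expected largest posterior mass, which is at most $\Pr(\mathcal H=\mathcal H')^{1/2}$. So even the first row cannot be recovered.

Finally let $0<\sigma<\Phi(1,\beta,r)$. Condition on a regular $\mathbf X$ with $\Lambda\ge n^\varepsilon$, and let $Z$ count the hidden ones with $N_{ij}=0$. Lemma 3 gives $\mathbb EZ\sim\Lambda$.

Suppose $j\ne j'$ lie together in $s_{jj'}\le K$ samples. Apply Lemma 3 to the samples containing exactly one of them. It shows that $(i,j)$ and $(i,j')$ are both counted with probability
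$$(1+o(1))(pq)^2r^{s_j+s_{j'}-2s_{jj'}}.$$
For each $j$, at most $Kd\ln n$ items $j'$ have $s_{jj'}>0$. Different rows are independent given $\mathbf X$. Hence $\mathbb EZ^2\le(1+o(1))\Lambda^2+O(\Lambda\ln n)$, and $Z>0$ w.h.p.

Changing a hidden one with $N_{ij}=0$ to zero preserves $(\mathbf G,\mathbf Y)$ and multiplies the posterior mass by $(1-p)/p$. Any completion with $Z>0$ therefore has posterior mass at most $p/(1-p)$. The success probability is at most $\Pr(Z=0)+p/(1-p)=o(1)$. ∎

**Remark 1.** The function $\phi_r$ has its minimum $1-r$ at $\zeta=r$. Thus $\Phi(1,\beta,r)=\beta e^\nu$ when $\beta\phi(r)\le1-r$. In particular, $\sigma_{\rm mat}=e^\nu$ for $t=\Theta(d\ln n)$. When $\beta\phi(r)>1-r$, the threshold is strictly below the first-moment value $\beta e^\nu$, because the failures of different rows cluster on rarely sampled items.

## IV. Thresholds for the success probability of identification

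We first state the main result and derive it from two achievability bounds and two converse bounds. We then compare it with completion and give a range where it is attained efficiently.

### A. General threshold

**Theorem 3.** *Assume (1) with $\sigma\ne\sigma_0$, and let $t=(c+o(1))d\ln n$ with $c>0$. With the constants in (2) and (3), define*
$$c^*(\sigma)=\begin{cases}c_0,&\sigma<\sigma_0,\\ c_1(\sigma),&\sigma>\sigma_0.\end{cases}$$
*If $c>c^*(\sigma)$, some decoder recovers $\mathcal D$ from $(\mathbf G,\mathbf X,\mathbf Y,\mathbf z)$ with probability $1-o(1)$. If $c<c^*(\sigma)$, every decoder succeeds with probability $o(1)$.*

Call identification *possible* in the first case and *impossible* in the second. Propositions 1 and 2 are proved in Appendix D, and Propositions 3 and 4 in Appendix E.

**Proposition 1.** *If $c>c_0$, identification is possible without using the samples.*

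**Proposition 2.** *If $\sigma>\sigma_0$ and $c>c_1(\sigma)$, identification is possible. Polynomial time suffices if also $\sigma>\theta e^\nu$ and $c>(1-\theta)e^\nu/\nu$.*

**Proposition 3.** *Identification is impossible if $c\,h(e^{-\nu})<1-\theta$. When $\sigma<\sigma_0$, it is impossible if $c\,(h(e^{-\nu})-I)<1-\theta$.*

**Proposition 4.** *Identification is impossible in each of the following cases:*

(a) $c\nu e^{-\nu}<\theta$;

(b) $c\mu e^{-\nu}<\theta-\sigma$;

(c) $\sigma<\sigma_0$ *and* $c\mu e^{-\mu}<\Phi(\theta,1,\rho)$.

*Proof of Theorem 3.* For $\sigma<\sigma_0$, Proposition 1 gives achievability. Propositions 3 and 4(c) give the converses for the two terms of $c_0$. For $\sigma>\sigma_0$, Proposition 2 gives achievability. Propositions 3, 4(a) and 4(b) give the converses for the three terms of $c_1(\sigma)$. ∎

**Corollary 1.**

(a) *The function $c^*$ has a strictly positive downward jump at $\sigma_0$.*

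(b) *We have $c^*(\sigma)=c_\infty$ for all $\sigma>\max\{\sigma_0,q\theta\}$. This maximum is less than $\theta e^\nu$, whereas the completion threshold is $e^\nu$.*

(c) *If $\nu\ge\ln2$, then $c^*$ is a step function with values $c_0$ and $c_\infty$.*

*Proof.* Taking $\zeta=\rho$ gives $\Phi(\theta,1,\rho)\ge\theta e^\lambda$, so $c_0\ge\theta e^\nu/\mu$. Together with $I>0$, this shows that $c_0$ exceeds each term of $c_1(\sigma_0)$. For (b), the inequality $(\theta-\sigma)/\mu\le\theta/\nu$ is equivalent to $\sigma\ge q\theta$. For (c), $I\le\ln2\le\nu$ gives $\sigma_0\ge q\theta$. ∎

The ratio $e^\nu/\sigma_0=g(\lambda)/(\theta\lambda)$ tends to infinity as $q\to0$ or $\theta\to0$. The saving over exact completion can therefore be an arbitrarily large factor.

### B. Instantiations

**Corollary 2.** *If $\theta\ge1/2$ and $\sigma>\theta e^\nu$, the optimal threshold $c^*=\theta e^\nu/\nu$ is attained in polynomial time. This includes the interval $\theta e^\nu<\sigma<e^\nu$, where completion is impossible.*

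*Proof.* Since $h(e^{-\nu})\ge\nu e^{-\nu}$ and $\sigma>\theta$, we have $c_1(\sigma)=\theta e^\nu/\nu\ge(1-\theta)e^\nu/\nu$. Apply Proposition 2 and Theorem 2. ∎

The table evaluates the formulas at $\theta=1/2$. Its first row uses the values $p=1/d$ and $q=0.1$ from the simulations in [1]. In the second row, $c^*$ decreases linearly after the jump and reaches $c_\infty$ at $\sigma=0.45$.

| $\nu$ | $q$ | $\sigma_0$ | $\sigma_{\rm mat}$ | $c_0$ | $c_1(\sigma_0)$ | $c_\infty$ |
|---|---|---|---|---|---|---|
| 1 | 0.1 | 0.39 | 2.72 | 2.88 | 1.36 | 1.36 |
| 0.2 | 0.9 | 0.21 | 1.22 | 60.1 | 18.0 | 3.05 |

## V. Conclusion

Under the scaling (1), we have determined the first-order thresholds for both completion and identification in MCGT, with converses in which the success probability tends to zero. The results are asymptotic and do not describe the critical values themselves. Our general decoders use exhaustive search in their first stage. Whether the whole region of Theorem 3 can be reached in polynomial time remains open.

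## Appendix A. Standard estimates

In (F1) and (F2), $T$ is binomial with success probability $o(1)$ and mean $(m+o(1))\ln n$, where $m>0$. Also $a=(\zeta m+o(1))\ln n$ with $0<\zeta<1$.

**(F1)** The Chernoff bound and Stirling's formula give $\Pr(T\le a)=n^{-m\phi(\zeta)+o(1)}$.

**(F2)** For $0<x<1$, we have $\mathbb E\,x^T=n^{-m(1-x)+o(1)}$. If $x<\zeta$, then
$$\mathbb E[x^T;T\ge a]\le(x/\zeta)^a\,\mathbb E\,\zeta^T=n^{-m\phi_x(\zeta)+o(1)}.$$
The same exponents hold with $x+o(1)$ in place of $x$.

**(F3)** A binomial variable with mean $o(\ln n)$ is $o(\ln n)$ w.o.p. One with mean $O(\ln n)$ is $O(\ln n)$ with probability $1-O(n^{-2})$. Both statements follow from $\Pr(T\ge a)\le(e\,\mathbb ET/a)^a$.

**(F4)** The vector $(s_j)_j$ is negatively associated, as is any multinomial vector [18]. Thus two decreasing events that depend on disjoint sets of coordinates are nonpositively correlated.

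**(F5)** If $0<m<\Phi(\alpha,\beta,x)$, some $\zeta\in(x,1)$ satisfies $m\phi(\zeta)<\alpha$ and $m\phi_x(\zeta)<\beta$. If $m>\Phi(\alpha,\beta,x)$, then either $m(1-x)>\beta$, or some $\zeta\in(x,1)$ satisfies $m\phi(\zeta)>\alpha$ and $m\phi_x(\zeta)>\beta$.

The first claim of (F5) follows from the definition and continuity. For the second, the relatively open sets $\{m\phi>\alpha\}$ and $\{m\phi_x>\beta\}$ cover $[x,1)$. The latter is nonempty because $\phi(1)=0$. If it contains $x$, then $m(1-x)>\beta$. Otherwise both sets are nonempty, and they intersect by connectedness.

## Appendix B. Proof of Lemma 1

(a) By Hoeffding's inequality, with probability at least $1-e^{-k}$ the following counts are all within $N(\ln n)^{-1/3}$ of their means: the number of negative pools and, for every $C\subseteq A$, the number of pools missing $C$. The union bound over the $2^{|A|}$ sets is valid because $N(\ln n)^{-2/3}/k\to\infty$. On this event, $A$ is plausible if $\varepsilon_n\to0$ slowly enough.

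Fix $\delta>0$ and a set $A'$ of size $(1\pm\varepsilon_n)k$ with $|A\setminus A'|\ge\delta k$. Put $C=A\cap A'$, $L=A'\setminus A$ and $x=b|L|/k$. Then $b\delta-o(1)\le x\le b+o(1)$.

Condition on the outcomes and on which pools meet $C$, and assume that the two corresponding counts are typical. There are $(e^{-a-b}+o(1))N$ negative pools, and $(e^{x-b}-e^{-a-b}+o(1))N$ positive pools that miss $C$. By inclusion–exclusion, pools of both kinds miss $L$ independently with probability $e^{-x}+o(1)$.

If $A'$ is plausible, all but $o(N)$ negative pools miss $L$. Also at most $(e^{-b}+o(1))N$ pools miss $A'$ in total. So the fraction of pools of the second kind that miss $L$ is at most $f+o(1)$, where
$$f=\frac{e^a-1}{e^{a+x}-1}<e^{-x}.$$
Write $\mathrm{kl}$ for binary relative entropy. By the Chernoff bound, these two requirements hold with probability at most $\exp(-NE(x)+o(N))$, where
$$E(x)=e^{-a-b}\big[x+(e^{a+x}-1)\,\mathrm{kl}(f\,\|\,e^{-x})\big]=e^{-a-b}\,[g(a+x)-g(a)].$$
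The last equality follows by substituting $g(x)=x-(e^x-1)\ln(1-e^{-x})$.

Concavity of $g$ gives $E(x)\ge(x/b)E(b)-o(1)$, and $E(b)=h(e^{-a-b})-e^{-b}h(e^{-a})$. The number of sets $A'$ with a given $|L|$ is at most
$$2^{|A|}\binom n{|L|}=\exp\big((x/b+o(1))\,k\ln(n/k)\big).$$
The union bound is therefore at most $\exp(-(\gamma\delta-o(1))k\ln(n/k))$. Let $\delta\to0$ slowly.

(b) A set $L$ of $\lceil\delta k\rceil$ such items meets only $o(N)$ negative pools. For a fixed $L\subseteq\Omega\setminus A$, each pool is negative and meets $L$ with probability $e^{-b}(1-e^{-b\delta})+o(1)$. The Chernoff and union bounds show that such an $L$ exists with probability at most
$$\exp\big(\delta k\ln(n/k)-Ne^{-b}(1-e^{-b\delta})+o(N)\big).$$
This is $e^{-\Omega(N)}$ for every small fixed $\delta>0$. Again let $\delta\to0$ slowly. ∎

## Appendix C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The bound on $s_j$ follows from (F3). The second regularity condition fails with probability at most $n^2(sd^2/n^2)^K$, which is $o(1)$ for large $K$. With $a=\lceil dn^{-\gamma_0}\rceil$, the third fails with probability at most $s^2(ed^2/(na))^a=o(1)$.

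Call an item outside $W$ *shared* if it lies in at least two members of $\mathcal F$. Since $|\mathcal F|\le2K\ln n$, there are $O(dn^{-\gamma_0}\ln^2n)$ shared items. Each lies in at most $2K$ members.

Condition on the entries of row $i$ at the shared items, and let $S$ be the number of ones among them. At most $2KS$ members contain such a one, and each contributes the factor $1$ to $\mathbb E\,x^N$. The other members contribute independent factors with mean $r+(1-r)x+O(n^{-\gamma_0}\ln^2n)$.

Hence the ratio of $\mathbb E\,x^N$ to $(r+(1-r)x)^{|\mathcal F|}$ lies between $1-o(1)$ and $(1+o(1))\mathbb E\,r^{-2KS}$. The latter tends to one because $S$ is binomial with mean $o(1)$. ∎

*Proof of Lemma 4.* We have $tpq=n^{\beta-1+o(1)}$ and $s_j\sim\mathrm{Bin}(s,d/n)$.

Let $\sigma>\Phi(1,\beta,r)$ and apply (F5). If $\sigma(1-r)>\beta$, then $\mathbb E\Lambda$ is polynomially small by (F2). Otherwise choose $\zeta$ with $\sigma\phi(\zeta)>1$ and $\sigma\phi_r(\zeta)>\beta$. By (F1), w.h.p. every $s_j\ge\zeta\sigma\ln n$. By (F2), the items satisfying this inequality contribute at most $n^{\beta-\sigma\phi_r(\zeta)+o(1)}$ to $\mathbb E\Lambda$. Markov's inequality finishes both cases.

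Let $\sigma<\Phi(1,\beta,r)$, and choose $\zeta$ with $\sigma\phi(\zeta)<1$ and $\sigma\phi_r(\zeta)<\beta$. The number of items with $s_j\le\zeta\sigma\ln n$ has mean $n^{1-\sigma\phi(\zeta)+o(1)}\to\infty$. By (F4), its variance is at most its mean. These items alone give $\Lambda\ge n^{\beta-\sigma\phi_r(\zeta)-o(1)}$ w.h.p. ∎

## Appendix D. Proofs of Propositions 1 and 2

In both proofs we split the tests into blocks and write $v(i)$ for the block of test $i$.

### A. Proof of Proposition 1

Condition on $\mathcal D$ and use the sets $\mathcal V_i$ as pools. Given any value of $\mathcal V_i$ that misses $\mathcal D$, test $i$ is positive with probability
$$\rho_n=1-\Big(\frac{1-p}{1-p+pq}\Big)^d\to\rho.$$
Lemma 1(a) applies with $k=d$, $a=\lambda$ and $b=\mu$, because $c(h(e^{-\nu})-I)>1-\theta$. It gives sets $\hat{\mathcal D}^{(v)}$, computed without block $v$, with $|\hat{\mathcal D}^{(v)}\triangle\mathcal D|=o(d)$ w.o.p.

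Say that $j$ *survives* if it belongs to no $\mathcal V_i$ with $z_i=0$. Every defective survives. Let $T_j$ count the tests with $j\in\mathcal V_i$ and $\mathcal V_i\cap\mathcal D\subseteq\{j\}$. It is binomial with mean $(m+o(1))\ln n$, where $m=c\mu e^{-\mu}>\Phi(\theta,1,\rho)$. Given $T_j$, a nondefective $j$ survives with probability $\rho_n^{T_j}$.

If $m(1-\rho)>1$, then by (F2) w.h.p. no nondefective survives, and we output the survivors. Otherwise (F5) gives $\zeta\in(\rho,1)$ with $m\phi(\zeta)>\theta$ and $m\phi_\rho(\zeta)>1$.

Score $j$ by the number of tests with $j\in\mathcal V_i$ and $\mathcal V_i\cap\hat{\mathcal D}^{(v(i))}\subseteq\{j\}$. By Lemma 2, the score is $T_j+o(\ln n)$. Output the survivors whose score is at least $\zeta m\ln n$. By (F1) and (F2), the error probability is at most
$$n^{\theta-m\phi(\zeta)+o(1)}+n^{1-m\phi_\rho(\zeta)+o(1)}+o(1)=o(1).\qquad∎$$

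### B. Proof of Proposition 2

**Step 1: every defective has many useful tests.** Fix a small $\kappa>0$ and let $\mathcal U=\{j:s_j<\kappa\ln n\}$. For $j\in\mathcal D$, let $T_j$ count the tests with $\mathcal M_i\cap\mathcal D=\{j\}$. Let $T_j'$ count those among them with $j\in\mathcal V_i$.

These variables are independent of $\mathbf X$. They are binomial with means $(c\nu e^{-\nu}+o(1))\ln n$ and $(c\mu e^{-\nu}+o(1))\ln n$. By hypothesis $c\nu e^{-\nu}>\theta$ and $\sigma+c\mu e^{-\nu}>\theta$. Since $\phi(0+)=1$, (F1) and Markov's inequality show that, for small enough $\kappa$, w.h.p.
$$|\mathcal D\cap\mathcal U|=o(d),\qquad T_j\ge\kappa\ln n\ \ (j\in\mathcal D),\qquad T'_j\ge\kappa\ln n\ \ (j\in\mathcal D\cap\mathcal U). \tag{7}$$

**Step 2: the estimated matrix loses few ones.** Compute the sets $\tilde{\mathcal M}_i$ of Theorem 1(a) with $\eta=\kappa e^{-\nu}/2$. Call $(i,j)$ *weak* if $j\in\mathcal M_i$ and $N_{ij}\le\eta\ln n$. W.o.p. (4) holds for all rows, so the estimate adds no ones and loses only weak hidden ones.

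Condition on $\mathcal D$ and a regular $\mathbf X$ with $|\mathcal D\cap\mathcal U|=o(d)$. Let $j\notin\mathcal U$ and $j'\ne j$. Apply Lemma 3 with $W=\{j,j'\}$ and $x=1/2$ to the samples that contain $j$ but not $j'$. The resulting count $N$ is at most $N_{ij}$ and is independent of the entries at $j$ and $j'$. Moreover,
$$\Pr(N\le\eta\ln n)\le(1+o(1))\,2^{\eta\ln n}(1-e^{-\nu}/2)^{\kappa\ln n-K}=o(1).$$
So $(i,j)$ is weak with probability $o(p)$. The event that it is weak and $j'\in\mathcal M_i$ has probability $o(p^2)$.

The rows are conditionally independent, so by (F3) the following hold w.h.p.

- (i) Every column has $O(\ln n)$ ones, and every column outside $\mathcal U$ has $o(\ln n)$ weak ones.
- (ii) Every nondefective lies in only $o(\ln n)$ tests that have a weak one in a column of $\mathcal D$.

For (ii), the relevant mean is at most $t\,(d\cdot o(p^2)+|\mathcal D\cap\mathcal U|p^2)=o(\ln n)$.

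**Step 3: approximate identification.** For each $v$, choose $\hat{\mathcal D}^{(v)}\subseteq[n]\setminus\mathcal U$ that is $\varepsilon_n$-plausible for the pools $\tilde{\mathcal M}_i$ and outcomes $z_i$ outside block $v$. Here $k=d$, $a=0$, $b=\nu$, and $\varepsilon_n\to0$ slowly.

Consider any set of at most $2d$ items outside $\mathcal U$. By (i), exchanging $\mathcal M_i$ and $\tilde{\mathcal M}_i$ changes whether the set meets the pool for only $o(t)$ tests. Removing $\mathcal D\cap\mathcal U$ from $\mathcal D$ also affects only $o(t)$ tests.

It follows that $\mathcal D\setminus\mathcal U$ is a valid choice, and that every valid choice is $2\varepsilon_n$-plausible for the true pools $\mathcal M_i$. Since $c\,h(e^{-\nu})>1-\theta$, Lemma 1(a) gives $|\hat{\mathcal D}^{(v)}\triangle\mathcal D|=o(d)$ w.h.p.

For the polynomial-time statement, take instead all items outside $\mathcal U$ that belong to no $\tilde{\mathcal M}_i$ with $z_i=0$ and $v(i)\ne v$. This set contains $\mathcal D\setminus\mathcal U$. By (i), each of its members lies in only $o(\ln n)$ negative true pools outside block $v$. Lemma 1(b) gives the same conclusion when $c\nu e^{-\nu}>1-\theta$.

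**Step 4: exact identification.** Score $j$ by the number of tests with
$$z_i=1,\qquad j\in\tilde{\mathcal M}_i,\qquad\tilde{\mathcal M}_i\cap\hat{\mathcal D}^{(v(i))}\subseteq\{j\}.$$
Given $(\mathbf X,\mathcal D)$, the set $\hat{\mathcal D}^{(v)}$ depends only on the rows outside block $v$. So Lemma 2 applies to the true pools.

A test counted for a nondefective $j$ contains a defective $j'$. Either $j'\notin\hat{\mathcal D}^{(v(i))}$ or $(i,j')$ is weak. By Lemma 2 and (ii), the score of $j$ is $o(\ln n)$.

For a defective $j$, a test with $\mathcal M_i\cap\mathcal D=\{j\}$ is counted unless $j\notin\tilde{\mathcal M}_i$ or $\mathcal M_i$ meets $\hat{\mathcal D}^{(v(i))}\setminus\mathcal D$. Lemma 2 bounds the second loss by $o(\ln n)$. If $j\notin\mathcal U$, (i) bounds the first loss by $o(\ln n)$. If $j\in\mathcal U$, the first loss does not affect the tests counted by $T_j'$.

By (7), every defective has score at least $(\kappa-o(1))\ln n$. The items with score above $\frac\kappa2\ln n$ are therefore exactly $\mathcal D$. ∎

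## Appendix E. Proofs of Propositions 3 and 4

It suffices to treat deterministic decoders $\hat{\mathcal D}$. Given $(\mathbf X,\mathcal D)$, the pairs $(\omega_i,z_i)$ are i.i.d., and $z_i=0$ has conditional probability $u(\mathcal D)$ given $\omega_i$.

### A. Proof of Proposition 3

We use the usual information density argument, as in [5]. Let $Q$ be the Bernoulli($r$) law and put
$$\imath=\sum_{i=1}^t\ln\frac{\Pr(z_i\mid\mathbf X,\omega_i,\mathcal D)}{Q(z_i)}.$$
If the outcomes were drawn independently from $Q$, any decoder would succeed with probability at most $1/\binom nd$. A change of measure gives, for every $\Gamma$,
$$\Pr(\hat{\mathcal D}=\mathcal D)\le\Pr(\imath>\Gamma)+e^\Gamma\Big/\binom nd.$$
Given $(\mathbf X,\mathcal D)$, the summands are i.i.d. Their second moments are bounded, because $x\ln^2x$ is bounded on $[0,1]$. Their mean is
$$h(e^{-\nu})-\mathbb E[h(u(\mathcal D))\mid\mathbf X,\mathcal D]+o(1).$$
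This is always at most $h(e^{-\nu})+o(1)$. When $\sigma<\sigma_0$, it tends in probability to $h(e^{-\nu})-I$ by (5).

We have $\ln\binom nd\sim(1-\theta)d\ln n$. Take $\Gamma=(1-\varepsilon)\ln\binom nd$ with $\varepsilon>0$ small, and apply Chebyshev's inequality. ∎

### B. A converse from one defective item

The next lemma lets the decoder have extra information. In it, $\omega_i$ may be any fixed function of $\mathbf X$ and row $i$ of $(\mathbf M,\mathbf G)$ that, together with $\mathbf X$, determines $\mathbf G(i,:)$ and $\mathbf Y(i,:)$. The function $u$ is defined with respect to this $\omega$.

For $j\in\mathcal D$, write $\mathcal T=\mathcal D\setminus\{j\}$ and
$$\chi_j=\frac{(u(\mathcal T)-u(\mathcal D))^2}{u(\mathcal T)(1-u(\mathcal T))}\in[0,\infty],$$
with $0/0=0$. This is the $\chi^2$-divergence between the conditional laws of one outcome under the defective sets $\mathcal D$ and $\mathcal T$.

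**Lemma 5.** *Fix $m,\xi\ge0$, $\alpha>0$ and $\zeta\in(0,1)$ with*
$$\xi+m\phi(\zeta)<\alpha,\qquad \xi+m\phi_\rho(\zeta)<1-\theta+\alpha. \tag{8}$$
*Suppose that w.h.p. $(\mathbf X,\mathcal D)$ admits a set $\mathcal J\subseteq\mathcal D$ of size at least $n^{\alpha-o(1)}$ with the following property. For each $j\in\mathcal J$, the values of $\omega$ can be partitioned into classes $\mathsf A_j,\mathsf B_j,\mathsf C_j$ so that, conditionally on $(\mathbf X,\mathcal D)$ and uniformly:*

1. *On $\mathsf A_j$ we have $\mathcal V\cap\mathcal D=\{j\}$ and $1+\chi_j\le1/\rho+o(1)$. Also $t\Pr(\mathsf A_j)\le(m+o(1))\ln n$.*
2. *The event $\mathsf B_j'=\mathsf B_j\cap\{\mathcal M\cap\mathcal D=\{j\}\}$ satisfies $t\Pr(\mathsf B_j')\le(\xi+o(1))\ln n$.*
3. *$t\,\mathbb E[\chi_j;\mathsf C_j]=o(\ln n)$.*

*Then identification is impossible.*

Rows in $\mathsf B_j$ may be arbitrarily informative. The proof conditions on $j$ never deciding their outcomes.

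*Proof.* Condition on such a pair $(\mathbf X,\mathcal D)$. Let $\mathcal L_j$ be the event that at most $\zeta m\ln n$ rows are in $\mathsf A_j$ and no row is in $\mathsf B'_j$. By conditions 1 and 2 and (F1),
$$\pi_j:=\Pr(\mathcal L_j)\ge n^{-\xi-m\phi(\zeta)-o(1)}.$$
Within one row, all the events $\mathsf A_j$ and $\mathsf B_j'$ with $j\in\mathcal J$ are pairwise disjoint. By (F4), the events $\mathcal L_j$ are pairwise nonpositively correlated.

Thus $Z=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\mathbf 1_{\mathcal L_j}/\pi_j$ has mean one and variance at most $\max_j(|\mathcal J|\pi_j)^{-1}$. This is $o(1)$ by (8). Multiplying the indicator of success by $Z$ gives
$$\Pr(\hat{\mathcal D}=\mathcal D)\le o(1)+\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Pr(\hat{\mathcal D}=\mathcal D\mid\mathcal L_j). \tag{9}$$

Fix $j\in\mathcal J$. Let $Q_{\mathcal T}$ be the law of the observation $O=(\omega_i,z_i)_{i\le t}$, given $\mathbf X$, when the defective set is $\mathcal T$. For $\omega_i\notin\mathsf B_j$, let $R_i$ be the ratio of the conditional probabilities of $z_i$ given $\omega_i$ under $\mathcal D$ and under $\mathcal T$. It is finite almost surely, and $\mathbb E[R_i\mid\omega_i]=1+\chi_j$. Put $R_i=1$ for $\omega_i\in\mathsf B_j$, and let $R=\prod_iR_i$.

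On a row in $\mathsf B_j\setminus\mathsf B_j'$, the sets $\mathcal D$ and $\mathcal T$ produce the same outcome. Multiplying over rows, we obtain $\Pr(O=w,\mathcal L_j)\le R(w)Q_{\mathcal T}(w)$ for every possible observation $w$. By the Cauchy–Schwarz inequality,
$$\Pr(\hat{\mathcal D}=\mathcal D,\mathcal L_j)^2\le Q_{\mathcal T}(\hat{\mathcal D}=\mathcal D)\;\mathbb E[R;\mathcal L_j]. \tag{10}$$

Now condition on which rows are in $\mathsf A_j$ and on no row being in $\mathsf B_j'$. The rows remain independent. For a row in $\mathsf A_j$, the mean of $R_i$ is at most $1/\rho+o(1)$. For every other row, it is $1+(1+o(1))\mathbb E[\chi_j;\mathsf C_j]$. By condition 3,
$$\mathbb E[R\mid\mathcal L_j]\le n^{m\zeta\ln(1/\rho)+o(1)}.$$
Since $\phi_\rho(\zeta)=\phi(\zeta)+\zeta\ln(1/\rho)$, inequality (10) yields
$$\Pr(\hat{\mathcal D}=\mathcal D\mid\mathcal L_j)^2\le n^{\xi+m\phi_\rho(\zeta)+o(1)}\,Q_{\mathcal D\setminus\{j\}}(\hat{\mathcal D}=\mathcal D). \tag{11}$$

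For fixed $\mathbf X$ and $\mathcal T$, the events $\{\hat{\mathcal D}=\mathcal T\cup\{j\}\}$, $j\notin\mathcal T$, are disjoint. Therefore
$$\mathbb E_{\mathcal D}\sum_{j\in\mathcal D}Q_{\mathcal D\setminus\{j\}}(\hat{\mathcal D}=\mathcal D)\le\binom n{d-1}\Big/\binom nd=n^{\theta-1+o(1)}.$$
Average (9) over $(\mathbf X,\mathcal D)$, and use (11) with Jensen's inequality. The success probability is at most
$$o(1)+n^{(\xi+m\phi_\rho(\zeta)-\alpha+\theta-1)/2+o(1)},$$
which tends to zero by (8). ∎

### C. Proof of Proposition 4

(a) Apply Lemma 5 with $\mathcal J=\mathcal D$, $\alpha=\theta$, $m=0$, and every value of $\omega$ in $\mathsf B_j$. Then $\Pr(\mathsf B'_j)=p(1-p)^{d-1}$, so we may take $\xi=c\nu e^{-\nu}<\alpha$.

(b) Let $\mathcal U_0$ be the set of items that occur in no sample. Give the decoder $\omega_i=(\mathbf G(i,:),\mathcal M_i\setminus\mathcal U_0)$. Given this information, the erased entries in $\mathcal U_0$ are independent Bernoulli($p$).

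Take $\mathcal J=\mathcal D\cap\mathcal U_0$ and $\alpha=\theta-\sigma>0$. The mean of $|\mathcal J|$ is $d(1-d/n)^s=n^{\alpha+o(1)}$, and $|\mathcal J|$ is concentrated by (F4).

Let $e_j$ be the number of erasures of the row inside $\mathcal J\setminus\{j\}$. Take $m=0$, $\mathsf A_j=\emptyset$ and $\mathsf B_j=\{j\in\mathcal V\}\cup\{e_j<\ln n\}$. Then
$$\Pr(\mathsf B_j')\le p(1-q)(1-p)^{d-1}+o(p),$$
so we may take $\xi=c\mu e^{-\nu}<\alpha$.

On $\mathsf C_j$, either $\chi_j=0$, or $u(\mathcal T)=(1-p)^{e_j}$ and $u(\mathcal D)=(1-p)^{e_j+1}$. In the second case
$$\chi_j=\frac{p^2}{(1-p)^{-e_j}-1}\le\frac p{\ln n}.$$
Since $tp=O(\ln n)$, condition 3 holds and Lemma 5 applies.

(c) Use the original $\omega$, and take $m=c\mu e^{-\mu}$, $\xi=0$ and $\alpha=\theta$. By (F5), some $\zeta$ satisfies (8).

Let $J$ be uniform in $\mathcal D$. We have $\mathbb E|u(\mathcal D\setminus\{J\})-u(\mathcal D)|\le p$ and $\Pr(J\in\mathcal V)\le p$. So (5) also holds with $\mathcal D\setminus\{J\}$ in place of $\mathcal D$. Define
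$$\mathsf B_j=\big\{|u(\mathcal T)-e^{-\lambda}\mathbf 1\{\mathcal V\cap\mathcal T=\emptyset\}|>\varepsilon_n\big\},\qquad \mathsf A_j=\{\mathcal V\cap\mathcal D=\{j\}\}\setminus\mathsf B_j,$$
where $\varepsilon_n\to0$ slowly enough that $\Pr(\mathsf B_J)\to0$.

On $\mathsf A_j$ we have $u(\mathcal D)=0$, so $1+\chi_j=1/(1-u(\mathcal T))=1/\rho+o(1)$. Also $t\Pr(\mathcal V\cap\mathcal D=\{j\})\sim m\ln n$. This verifies condition 1.

The event $\mathsf B_J$ is determined by $\mathbf X$, the row, and $\mathcal D\setminus\{J\}$. Given these, $J$ is uniform among the remaining $n-d+1$ items. By the Cauchy–Schwarz inequality,
$$\Pr(\mathsf B_J')\le\frac{\mathbb E[|\mathcal M|;\mathsf B_J]}{n-d+1}=o(p). \tag{12}$$

Put $w_j=\Pr(j\in\mathcal H\mid\mathbf X,\omega)$. On $\mathsf C_j$, either $\mathcal V$ meets $\mathcal T$ and $\chi_j=0$, or $\mathcal V$ misses $\mathcal D$. In the second case $u(\mathcal T)=e^{-\lambda}+o(1)$ and $0\le u(\mathcal T)-u(\mathcal D)\le w_j$, so $\chi_j=O(w_j^2)$. The item $J$ is uniform on $[n]$ and independent of $(\mathbf X,\omega)$. By (6),
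$$\mathbb E[\chi_J;\mathsf C_J]=O(\mathbb E\,w_J^2)=O\big(n^{-1}\mathbb E|\mathcal H\cap\mathcal H'|\big)=o(p). \tag{13}$$

Choose a positive sequence $\delta_n\to0$ such that the left sides of (12) and (13) sum to at most $\delta_np$. Let $\mathcal J$ consist of those $j\in\mathcal D$ for which
$$\Pr(\mathsf B_j'\mid\mathbf X,\mathcal D)+\mathbb E[\chi_j;\mathsf C_j\mid\mathbf X,\mathcal D]\le\sqrt{\delta_n}\,p.$$
Two applications of Markov's inequality give $|\mathcal J|\ge d/2$ w.h.p. Conditions 2 and 3 hold on $\mathcal J$, so Lemma 5 applies. ∎
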